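# The Price of a Static Mixer in Uniform Sub-Nyquist Sampling of Sparse and Correlated Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahmed, Shamshad and Hameed use a square analog mixer and one sampler per channel to acquire a fixed, temporally dispersed ensemble of $M$ signals, with rank $R$ and $S\ge M$ active frequencies, at a rate of $RS$ up to logarithmic factors. We determine how far this can be strengthened to one device that serves every ensemble. We allow any static mixer with $M+J$ outputs and any linear sampler on each output.

For real ensembles in a band of dimension $W\ge 2S$, and for $J+R\le S$, the least total rate that identifies every ensemble is exactly
$$2RS+(M-R)\left\lceil\frac{2RS}{J+R}\right\rceil .$$
A square mixer therefore needs $2MS$ samples per second, whatever the rank.

We also find the best noise performance, including its leading constant. For passive hardware with $J\le M$ and total rate $T=o(MS)$, the worst-case energy gain is at most $(1+o(1))JT/((M+J)^2W)$. A random design attains this value when $M\le S$ and $T$ exceeds the exact threshold by logarithmic factors. In that regime a static mixer loses asymptotically at least 6 dB against an unconstrained passive front end, and $2M$ outputs achieve this loss.

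## I. Introduction

An antenna array often records many signals that are mixtures of a few spectrally sparse sources. Such a sparse and correlated (S&C) ensemble has about $RS$ degrees of freedom when $M\le S$. The architecture of [1] comes within logarithmic factors of this count. It mixes the $M$ inputs with an $M\times M$ analog vector-matrix multiplier (AVMM), and then modulates, integrates and samples each output.

The guarantee in [1] has a particular order of quantifiers: the ensemble is fixed first, and the hardware is drawn at random afterwards. A receiver is built once, and an interferer may adapt to it. It is natural to ask for a *uniform* guarantee, in which one device recovers all S&C ensembles. This is possible at nearly the same rate if each sample may be an arbitrary linear functional of the whole array [2]. We ask what is possible when, as in [1], the channels interact only through a static mixer.

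The answer is governed by the number $J$ of *spare outputs* of the mixer. A source can be placed so that a square mixer sends it to a single channel, and that channel must then acquire it alone. With $J$ spare outputs, a suitable mixer sends every source to at least $J+1$ channels.

***Our Contributions:*** We give an exact formula for the minimum uniform sampling rate when $J+R\le S$. For passive hardware operating well below the rate $MS$, we bound the worst-case energy gain over all mixers, samplers and rate allocations. We attain the bound, constant included, when $J\le M\le S$ and the rate is above the minimum by logarithmic factors. At a slightly higher rate, two convex programs attain the optimal order of error. For mixers with orthonormal columns, we show that the same order of error is unavoidable when the noise enters before the mixer, where amplification cannot help.

***Organization of the paper:*** Sections II–V give the model and the decoders. Section VI states the sampling theorems, and Section VII compares them with earlier work. The proofs are in Sections IX–XI.

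## II. Signal Model

Let $\varphi_1,\dots,\varphi_W$ be the real orthonormal trigonometric basis of the bandlimited signals on $[0,1)$. We write the $m$th signal as $x_m(t)=\sum_jH[m,j]\varphi_j(t)$ and identify the ensemble with $H\in\mathbb R^{M\times W}$. The S&C class is
$$\Sigma=\{H:\ \operatorname{rank}H\le R,\ \ H\text{ has at most }S\text{ nonzero columns}\}.$$
Throughout, $1\le R\le\min(M,S)$ and $2S\le W$. We make no coherence assumption.

An exactly rank-$R$ ensemble with $S$ active complex frequencies, as in [1], lies in $\Sigma$. Conversely, a member of $\Sigma$ has at most $2S$ active complex frequencies.

We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\|\cdot\|_{1,2}$ for the sum of the column norms. The constants $c,C>0$ are absolute unless they carry a subscript.

## III. Sampling Architecture

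An *architecture with $J\ge0$ spare outputs* has $N=M+J$ channels and consists of:

- a mixer $A\in\mathbb R^{N\times M}$ with rows $a_1^\top,\dots,a_N^\top$;
- a sampler $Q_l\in\mathbb R^{b_l\times W}$ on each channel $l$.

The total rate is $T=\sum_lb_l$, which we take to be positive. The samplers are arbitrary. They may contain different modulators, filters with long memory and nonuniform clocks.

The architecture is *passive* if $\|A\|\le1$ and $\|Q_l\|\le 1$ for all $l$. The design of [1] has $J=0$, and it is passive once its integration kernels are scaled to unit energy.

## IV. Observations in Matrix Form

Channel $l$ carries the $l$th row of $AH$, so the samples are
$$\mathcal A(H)=\big(Q_lH^\top a_l\big)_{l=1}^N\in\mathbb R^T .$$
Uniform exact recovery is possible if and only if $\mathcal A$ is injective on $\Sigma$. We measure stability by the *worst-case energy gain*
$$g=\inf_{H\ne H'\in\Sigma}\frac{\|\mathcal A(H)-\mathcal A(H')\|^2}{\|H-H'\|_F^2}.$$

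Suppose the converters return $y=\mathcal A(H)+e$ with $\|e\|\le\delta$. Then every decoder has worst-case error at least $\delta/\sqrt g$. To see this, scale a nearly extremal pair so that its samples are $2\delta$ apart, and give the decoder their midpoint.

## V. Signal Reconstruction Algorithm

When $g>0$, the least-squares estimate
$$\hat H\in\arg\min_{X\in\Sigma}\|y-\mathcal A(X)\|\tag{1}$$
satisfies $\|\hat H-H\|_F\le2\|e\|/\sqrt g$. Thus $g$ determines the minimax error within a factor of two.

Program (1) is not convex. For a tractable decoder we use the nested construction of [2]. Take $Q_l=\rho\,G_l\Phi$, where $\rho>0$ and $\Phi\in\mathbb R^{n\times W}$ is common to all channels. Put $\mathcal G(L)=(G_lL^\top a_l)_l$, and solve
$$\hat L\in\arg\min\{\|L\|_*:\ \|y-\rho\,\mathcal G(L)\|\le\delta\},\tag{2}$$
$$\hat H\in\arg\min\{\|X\|_{1,2}:\ \|X\Phi^\top-\hat L\|_F\le\delta'\}.\tag{3}$$
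The tolerance $\delta'$ is specified in Section XI.

## VI. Sampling Theorems

**Theorem 1 (exact rate).** *Let $J+R\le S$. The least total rate of an architecture with $J$ spare outputs that is injective on $\Sigma$ equals*
$$T^\star=2RS+(M-R)\left\lceil\frac{2RS}{J+R}\right\rceil .$$

**Theorem 2 (ceiling on the gain).** *Consider a passive architecture with $J$ spare outputs and total rate $T<MS$. Put $\theta=\sqrt{T/(MS)}$ and $J_*=\min(J,M)$. Then*
$$g\le\frac1{(1-\theta)^3}\cdot\frac{J_*}{(M+J_*)^2}\cdot\frac TW .$$

**Theorem 3 (attaining the ceiling).** *Let $1\le J\le M\le S$ and $\lambda=\log(eN/J)$. In both parts the architecture is passive, $A^\top A=\mathrm{Id}$, and every channel has the same integer rate $b=T/N$.*

*(a) For each $\varepsilon\in(0,1)$ there are $c_\varepsilon,C_\varepsilon>0$ such that, if*
$$C_\varepsilon\,\frac{\lambda}{J}\,S\Big(R+\log\frac{eW}S\Big)\le b\le c_\varepsilon S,\tag{4}$$
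*then some architecture has*
$$g\ge(1-\varepsilon)\frac{J}{(M+J)^2}\cdot\frac TW .$$

*(b) If $C\frac\lambda J RS\log\frac{eW}S\le b\le S$, then there is an architecture for which (2)–(3) give*
$$\|\hat H-H\|_F\le C\delta\,(M+J)\sqrt{\frac W{JT}}$$
*simultaneously for all $H\in\Sigma$ and all $\|e\|\le\delta$.*

**Theorem 4 (noise before the mixer).** *Let $A^\top A=\mathrm{Id}$ and $T\le MS/4$, with no restriction on the norms of the samplers. Suppose a decoder, given $\mathcal A(H+E)$, returns $\hat H$ with $\|\hat H-H\|_F\le K\|E\|_F$ for all $H\in\Sigma$ and all $E\in\mathbb R^{M\times W}$. Then $J\ge1$ and*
$$K^2\ge\frac{M^2W}{8JT}.$$

The proofs are in Sections IX–XI.

### A. Discussion on Theorems 1–4

*Square mixers.* For $J=0$, Theorem 1 gives $T^\star=2MS$. This is the cost of acquiring $M$ unrelated sparse signals. No change of modulators, filters, rates or decoder can make the saving from correlation in [1] uniform. This does not contradict [1], because the ensembles that defeat a device depend on that device.

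*The 6 dB loss.* An unconstrained passive front end is any linear contraction from $\mathbb R^{M\times W}$ to $\mathbb R^T$. Averaging over the $MW$ coordinate matrices shows that its gain is at most $T/(MW)$. In the range (4), a scaled random sign matrix attains this value within a factor $1-\varepsilon$, by (F1)–(F3) and (10) below.

Theorems 2 and 3(a) therefore identify the cost of a static mixer with $J\le M$. In the range (4), as $\varepsilon\to0$, it is the factor
$$\frac{(M+J)^2}{MJ}\ge4 .$$

*Model error.* The matrix $E$ in Theorem 4 may represent sensor noise or a departure from the S&C model. A passive architecture has $\|\mathcal A(E)\|\le\|E\|_F$. Hence (1), applied to the design of Theorem 3(a), achieves $K^2\le16M^2W/((1-\varepsilon)JT)$. Theorem 4 is thus sharp up to a constant in the range (4).

*Restrictions.* The range (4) is nonempty when $J$ exceeds a sufficiently large multiple of $\lambda(R+\log(eW/S))$. Its lower end is above $T^\star/N$ by logarithmic factors, and we do not determine the optimal gain in between. The samplers in Theorem 3 correlate over the whole observation window. We do not claim that short integrate-and-dump samplers attain the same bounds.

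### B. Choosing $J$

Up to rounding,
$$T^\star=2RS\,\frac{M+J}{J+R}.$$
When $R\ll M$, a uniform rate of order $RS$ therefore requires a number of spare outputs proportional to $M$. For $M=100$, $R=5$ and $S=1000$, the minimum rates are as follows.

| Spare outputs $J$ | 0 | 20 | 100 |
|---|---|---|---|
| Minimum rate $T^\star$ | 200,000 | 48,000 | 19,120 |

For passive hardware, the ceiling in Theorem 2 increases until $J=M$ and is constant afterwards. If (4) holds at $J=M$, further outputs bring no asymptotic improvement in the gain.

## VII. Related Work

The random demodulator [3] acquires all sparse signals on a single channel. Correlated ensembles are treated in [4], and S&C ensembles in [1], with guarantees for a fixed ensemble. A mixer with extra outputs appears in [4], where the inputs are replicated and the authors regard the replication as a technical requirement of their proof. Theorem 1 shows that extra outputs are necessary for a uniform saving.

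Oymak et al. [5] prove lower bounds for combinations of convex penalties. Our lower bounds apply to every decoder and come from the structure of the front end.

Bahmani and Romberg [2] obtain uniform S&C recovery from nested measurements. We borrow their nesting and their two-stage decoder. Their outer operator is assumed to be a restricted isometry for low-rank matrices, while ours must sample each mixer output separately. Separate sketches of the columns of a low-rank matrix are studied in [6] under a condition that spreads its energy among the columns. Chun and Adcock [7] give sufficient conditions for uniform sparse recovery with parallel sensors. We know of no earlier determination of the rate or the gain as a function of the mixer's redundancy.

Several of our tools have precedents.

- The genericity argument for Theorem 1 is a dimension count of the kind used in [8], [9].
- Theorem 2 reduces to the robustness of a frame against one erasure, a subject developed in [10].
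- The mixer in Theorem 3 spreads energy in the manner of the subspaces of Kashin and of Garnaev and Gluskin [11], [12].
- Theorem 4 refines the trace argument used against uniform $\ell_2$ instance optimality in [13].

## VIII. Conclusion

When channels interact only through a static mixer, its spare outputs control how much correlation can be exploited uniformly. A square mixer gives no saving in rate. In the regime of Theorem 3, doubling the number of outputs brings the rate within logarithmic factors of $RS$ and gives the asymptotically best gain available to such a passive architecture. The optimal gain near the exact threshold remains open.

## IX. Proof of Theorem 1

Put $\beta=\lceil2RS/(J+R)\rceil$.

**Necessity.** Order the channels so that $b_1\le\dots\le b_N$. There is an $R$-dimensional subspace $\mathcal U\subset\mathbb R^M$ orthogonal to the $M-R$ vectors $a_l$ with $l>J+R$.

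Consider the matrices whose columns lie in $\mathcal U$ and which are supported on a fixed set of $2S$ columns. They form a linear space of dimension $2RS$. Splitting the columns into two halves writes each of them as a difference of two members of $\Sigma$. So $\mathcal A$ must be injective on this space.

Only the first $J+R$ channels see these matrices, whence $\sum_{l\le J+R}b_l\ge2RS$. It follows that $b_{J+R}\ge\beta$. The remaining $M-R$ rates are then at least $\beta$, and $T\ge T^\star$.

**Sufficiency.** Choose $A$ so that any $M$ of its rows are independent, for example a Vandermonde matrix. Give the first $J+R$ channels rates in $\{\beta-1,\beta\}$ with sum $2RS$, and give the others rate $\beta$. The total is $T^\star$. Since $R\le J+R\le S$, we have $2R\le\beta\le2S$.

For $1\le k\le M$, put $r=\min(k,R)$ and $d_k=2r(k+S-r)$. Every set $I$ of $J+k$ channels satisfies
$$\sum_{l\in I}b_l\ge d_k.\tag{5}$$
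Indeed, if $k\le R$, the sum is at least $2RS-(R-k)\beta\ge2kS$. If $k\ge R$, it is at least $2RS+(k-R)\beta\ge2R(k+S-R)$.

Let $Z=H-H'\ne0$ with $H,H'\in\Sigma$, and let $I$ be the set of nonzero rows of $AZ$. At most $M-1$ rows vanish, so $|I|=J+k$ for some $1\le k\le M$. The columns of $Z$ lie in the $k$-dimensional space
$$\mathcal U_I=\{u:\langle a_l,u\rangle=0\text{ for all }l\notin I\}.$$
After projecting the columns of $H$ and $H'$ onto $\mathcal U_I$, we may assume that they lie there too.

The members of $\Sigma$ with columns in $\mathcal U_I$ form a finite union of copies of the set of $k\times S$ matrices of rank at most $r$. That set has dimension $r(k+S-r)$. Consequently, the unit-norm differences $Z$ with this row support $I$ form a semialgebraic set of dimension at most $d_k-1$.

For each such $Z$, the equations $Q_lZ^\top a_l=0$, $l\in I$, define a subspace of the space of all samplers. Its codimension is $\sum_{l\in I}b_l$, which is at least $d_k$ by (5). By the dimension formula for semialgebraic maps [14], the union of these subspaces over $Z$ has positive codimension. There are finitely many sets $I$. Hence almost every choice of samplers makes $\mathcal A$ injective on $\Sigma$. ∎

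## X. Proofs of Theorems 2 and 4

Both proofs use a sparse signal that one slow channel cannot see and that the other channels see with at most nearly average strength.

**Lemma 1.** *Let $Q$ have $W$ columns and at most $\theta S$ rows, where $\theta<1$. There is a random $S$-sparse unit vector $v$ such that $Qv=0$ and*
$$\mathbb E\,vv^\top\preceq\frac{\mathrm{Id}}{(1-\theta)W}.$$

*Proof.* Choose a uniformly random set $\Gamma$ of $S$ coordinates. The vectors in $\ker Q$ supported on $\Gamma$ form a space of dimension at least $(1-\theta)S$. Let $v$ be uniform on its unit sphere.

Given $\Gamma$, the covariance of $v$ is at most $P_\Gamma/((1-\theta)S)$, where $P_\Gamma$ is the coordinate projection. Finally, $\mathbb EP_\Gamma=(S/W)\,\mathrm{Id}$. ∎

### A. Proof of Theorem 2

We may assume $g>0$. Call a channel fast if $b_l>\theta S$, and slow otherwise. The number $F$ of fast channels is at most $T/(\theta S)=\theta M$.

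Choose a subspace $\mathcal U$ of dimension $M'=M-F\ge(1-\theta)M$ that is orthogonal to $a_l$ for all fast $l$. From now on, indices run over the $M'+J$ slow channels, and $a_l$ denotes the projection of the original vector onto $\mathcal U$. Passivity gives $\sum_l\|a_l\|^2\le M'$ and $\|Q_l\|_F^2\le b_l$.

Fix a slow channel $i$, and take $v$ from Lemma 1 with $Q=Q_i$. For $u\in\mathcal U$, both $uv^\top$ and $0$ lie in $\Sigma$. Therefore
$$g\|u\|^2\le\sum_{l\ne i}\langle a_l,u\rangle^2\|Q_lv\|^2 .$$
Taking expectations and writing $\gamma=(1-\theta)Wg$, we obtain
$$\gamma\|u\|^2\le\sum_{l\ne i}b_l\langle a_l,u\rangle^2\qquad(u\in\mathcal U).\tag{6}$$

In particular, $D=\sum_lb_la_la_l^\top$ is positive definite on $\mathcal U$. The leverage scores $\tau_i=b_ia_i^\top D^{-1}a_i$ are nonnegative and sum to $M'$.

If $\tau_i>0$, insert $u=b_iD^{-1}a_i$ into (6). This vector satisfies $\langle a_i,u\rangle=\tau_i$ and $u^\top Du=b_i\tau_i$. The right side of (6) is thus $b_i\tau_i(1-\tau_i)$, and the left side is at least $\gamma\tau_i^2/\|a_i\|^2$. We conclude that $\tau_i<1$ and
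$$\sqrt\gamma\,f(\tau_i)\le\sqrt{b_i}\,\|a_i\|,\qquad\text{where } f(\tau)=\sqrt{\frac\tau{1-\tau}} .$$
This also holds when $\tau_i=0$. Summing over $i$ and using Cauchy–Schwarz gives
$$\sqrt\gamma\sum_if(\tau_i)\le\sqrt{TM'}.\tag{7}$$

If $J=0$, then $M'$ numbers below one would sum to $M'$. So $g=0$ in that case, as claimed. Assume now that $J\ge1$.

Define $\hat f(\tau)=2\tau$ on $[0,\frac12]$ and $\hat f=f$ on $[\frac12,1)$. Since $\tau(1-\tau)\le\frac14$, we have $\hat f\le f$. The derivative $f'(\tau)=\frac12\tau^{-1/2}(1-\tau)^{-3/2}$ equals $2$ at $\frac12$ and increases thereafter, so $\hat f$ is convex. With $J'=\min(J,M')$, Jensen's inequality yields
$$\sum_if(\tau_i)\ge(M'+J)\,\hat f\Big(\frac{M'}{M'+J}\Big)=(M'+J')\sqrt{\frac{M'}{J'}} .$$
Combining this with (7),
$$\gamma\le\frac{TJ'}{(M'+J')^2}\le\frac{TJ'}{(1-\theta)^2(M+J')^2}\le\frac{TJ_*}{(1-\theta)^2(M+J_*)^2}.$$
The last step uses $J'\le J_*\le M$ and the fact that $j/(M+j)^2$ increases on $[0,M]$. Dividing by $(1-\theta)W$ completes the proof. ∎

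### B. Proof of Theorem 4

Put $\beta=2T/M\le S/2$, and let $I$ be the set of channels with $b_l\le\beta$. At most $M/2$ channels lie outside $I$.

The vectors in the range of $A$ that are supported on $I$ form a subspace of $\mathbb R^I$. It has dimension at least $M/2$ and codimension at most $J$. Let $\Pi$ be the orthogonal projection onto it.

In the space of matrices $Y\in\mathbb R^{I\times W}$ with rows $y_l^\top$, consider
$$\mathcal E_1=\{Y:\Pi Y=Y\},\qquad\mathcal E_2=\{Y:Q_ly_l=0\text{ for all }l\in I\}.$$
Let $P_1$, $P_2$ and $P_0$ be the orthogonal projections onto $\mathcal E_1$, $\mathcal E_2$ and $\mathcal E_1\cap\mathcal E_2$. We extend matrices by zero rows outside $I$. Then $Y\mapsto A^\top Y$ is an isometry on $\mathcal E_1$, and it maps $\mathcal E_1\cap\mathcal E_2$ into $\ker\mathcal A$.

For $i\in I$, take $v_i$ from Lemma 1 with $Q=Q_i$ and $\theta=\frac12$. Let $X_i\in\mathcal E_2$ have $i$th row $v_i^\top$ and all other rows zero. Define
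$$H_i=A^\top P_1X_i,\qquad E_i=-A^\top(P_1-P_0)X_i .$$
The matrix $H_i$ has rank at most one and at most $S$ nonzero columns, so $H_i\in\Sigma$. Also $\mathcal A(H_i+E_i)=0$.

The decoder must return zero on zero samples, as the case $H=E=0$ shows. Hence $\|H_i\|_F\le K\|E_i\|_F$. Moreover,
$$\sum_{i\in I}\|H_i\|_F^2=\operatorname{tr}\Pi\ge M/2.\tag{8}$$

The second-moment operators of the $X_i$ sum to at most $2/W$ times the identity. Since $X_i=P_2X_i$ and $P_1-P_0$ is an orthogonal projection,
$$\sum_{i\in I}\mathbb E\|E_i\|_F^2\le\frac2W\operatorname{tr}\big[(P_1-P_0)P_2\big]=\frac2W\big(\operatorname{tr}P_1P_2-\operatorname{tr}P_0\big).$$
The dimension inequality for an intersection gives $\operatorname{tr}P_0\ge\operatorname{tr}P_1+\operatorname{tr}P_2-\operatorname{tr}\mathrm{Id}$. Therefore
$$\operatorname{tr}P_1P_2-\operatorname{tr}P_0\le\operatorname{tr}\big[(\mathrm{Id}-P_1)(\mathrm{Id}-P_2)\big]=\sum_{l\in I}(1-\Pi_{ll})\operatorname{rank}Q_l\le J\beta .$$
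Together with (8), this gives $M/2\le4K^2JT/(MW)$, which proves the theorem. ∎

## XI. Proof of Theorem 3

The idea is to let some channels fail. We show that the failing channels carry little total amplitude, and that a random mixer must then leave almost a fraction $J/N$ of the energy on the other channels.

For a subset $\mathcal K$ of the Euclidean unit sphere, let $w(\mathcal K)=\mathbb E\sup_{Z\in\mathcal K}|\langle\Xi,Z\rangle|$, where $\Xi$ is standard Gaussian. A *sign matrix* has independent uniform $\pm1$ entries. We say that $\Phi$ is an *$(s,\eta)$-isometry* if
$$(1-\eta)\|x\|\le\|\Phi x\|\le(1+\eta)\|x\|\quad\text{for all $s$-sparse }x.$$
We use four published facts, in which $\|\cdot\|_{\psi_2}$ is the subgaussian norm.

**(F1)** [15] For a $b\times n$ sign matrix $G$, the process $\xi(y)=\|Gy\|-\sqrt b\,\|y\|$ satisfies $\|\xi(y)-\xi(y')\|_{\psi_2}\le C\|y-y'\|$.

**(F2)** (Talagrand's comparison inequality; see [15].) Suppose a process on $\mathcal K\cup\{0\}$ satisfies $\zeta(0)=0$ and $\|\zeta(x)-\zeta(x')\|_{\psi_2}\le C\|x-x'\|$. For $u\ge1$, we have $\sup_{\mathcal K}|\zeta|\le C'(w(\mathcal K)+u)$ with probability at least $1-2e^{-u^2}$.

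**(F3)** [16, Theorem 5.39] A $b\times n$ sign or standard Gaussian matrix has norm at most $\sqrt n+C\sqrt b+t$ with probability at least $1-2e^{-ct^2}$.

**(F4)** [17] Let $\Phi$ be $m\times d$ with $m\le d$. Suppose it has independent $\mathcal N(0,1/m)$ entries, or equals $\sqrt{d/m}$ times $m$ rows of a Haar orthogonal matrix. If $s\le c_\eta m/\log(ed/m)$, then $\Phi$ is an $(s,\eta)$-isometry with probability at least $1-2e^{-c_\eta m}$.

The next lemma is the usual block decomposition from compressed sensing.

**Lemma 2.** *If $\Phi$ is an $(s,\eta)$-isometry and $X$ has rows $x_l^\top$, then*
$$\|\Phi X\|_F\ge(1-\eta)\|X\|_F-\frac2{\sqrt s}\sum_l\|x_l\| .$$

*Proof.* Split $X=X_0+X_1+\cdots$ into blocks of $s$ rows, in decreasing order of row norm. Each row of $X_{j+1}$ has norm at most the average row norm of $X_j$. Hence $\sum_{j\ge1}\|X_j\|_F\le t$, where $t=s^{-1/2}\sum_l\|x_l\|$. Applying the isometry to the columns of each block gives
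$$\|\Phi X\|_F\ge(1-\eta)(\|X\|_F-t)-(1+\eta)t.\qquad∎$$

**Lemma 3.** *Let $0<\eta\le\frac14$ and $1\le J\le M$, and let $\mathcal K\subset\mathbb R^{M\times n}$ consist of matrices of unit Frobenius norm. Let $A$ be $M$ columns of an $N\times N$ Haar orthogonal matrix, and let $G_1,\dots,G_N$ be independent $b\times n$ sign matrices. If*
$$J\ge C_\eta\lambda\qquad\text{and}\qquad b\ge C_\eta\frac\lambda J\big(w(\mathcal K)^2+N\big),$$
*then, with probability at least $0.99$,*
$$\sum_l\|G_lZ^\top a_l\|^2\ge(1-\eta)^2(1-2\eta)^2\,\frac{bJ}N\qquad\text{for all }Z\in\mathcal K .$$

*Proof.* Let the rows of $B\in\mathbb R^{J\times N}$ be the remaining columns of the orthogonal matrix, so that $AA^\top+B^\top B=\mathrm{Id}$. Put $s=\lfloor c_\eta J/\lambda\rfloor\ge1$. By (F4), $\sqrt{N/J}\,B$ is an $(s,\eta)$-isometry except with probability $2e^{-c_\eta J}$. Condition on such a mixer.

*Step 1: total deviation of the channels.* Let $\xi_l$ be the process of (F1) for $G_l$. For a matrix $Y$ with rows $y_l^\top$, put
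$$\zeta(Y)=\sum_l\big(|\xi_l(y_l)|-\mathbb E|\xi_l(y_l)|\big).$$
The increment $\zeta(Y)-\zeta(Y')$ is a sum of independent centered variables with subgaussian norms at most $C\|y_l-y_l'\|$. Its subgaussian norm is therefore at most $C\|Y-Y'\|_F$.

The set $A\mathcal K$ lies in the unit sphere and has width $w(\mathcal K)$. For $Y\in A\mathcal K$, we also have $\sum_l\mathbb E|\xi_l(y_l)|\le C\sum_l\|y_l\|\le C\sqrt N$. By (F2), except with probability $2e^{-N}$,
$$\sum_l\Big|\|G_ly_l\|-\sqrt b\,\|y_l\|\Big|\le C\big(w(\mathcal K)+\sqrt N\big)\qquad\text{for all }Y\in A\mathcal K.\tag{9}$$
For large $C_\eta$, the two failure probabilities sum to at most $0.01$.

*Step 2: the failing channels.* Fix $Z\in\mathcal K$ and put $Y=AZ$. Let $I$ be the set of channels with $\|G_ly_l\|<(1-\eta)\sqrt b\,\|y_l\|$. By (9) and the assumption on $b$,
$$\sum_{l\in I}\|y_l\|\le\frac{C(w(\mathcal K)+\sqrt N)}{\eta\sqrt b}\le\frac\eta4\sqrt s .$$

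*Step 3: energy on the other channels.* Let $X$ agree with $Y$ on the rows in $I$ and vanish elsewhere. We claim that
$$\|Y-X\|_F^2=1-\|X\|_F^2\ge(1-2\eta)^2\,\frac JN .$$
If $\|X\|_F^2\le\frac12$, this follows from $J/N\le\frac12$. Otherwise, Lemma 2 and Step 2 give
$$\sqrt{N/J}\,\|BX\|_F\ge(1-\eta)\|X\|_F-\frac\eta2\ge(1-2\eta)\|X\|_F .$$
On the other hand,
$$\|X\|_F^4=\langle X,AZ\rangle^2\le\|A^\top X\|_F^2=\|X\|_F^2-\|BX\|_F^2 .$$
Dividing by $\|X\|_F^2$ gives $1-\|X\|_F^2\ge\|BX\|_F^2/\|X\|_F^2$, and the claim follows.

Finally, $\sum_{l\notin I}\|G_ly_l\|^2\ge(1-\eta)^2b\,\|Y-X\|_F^2$. ∎

### A. Proof of part (a)

Let $\mathcal K$ be the set of unit-norm $M\times W$ matrices with rank at most $2R$ and at most $2S$ nonzero columns. It contains every normalized difference of members of $\Sigma$.

For a fixed column set $\Gamma$ of size $2S$, the supremum of $|\langle\Xi,Z\rangle|$ is at most $\sqrt{2R}\,\|\Xi_\Gamma\|$. Its mean is therefore at most $\sqrt{2R}(\sqrt M+\sqrt{2S})$. This supremum is a $1$-Lipschitz function of $\Xi$, so maximizing over $\Gamma$ adds at most $\sqrt{2\log\binom W{2S}}$ to the mean. Since $N\le2M\le2S$,
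$$w(\mathcal K)^2+N\le CS\Big(R+\log\frac{eW}S\Big).\tag{10}$$

Take $\eta=\varepsilon/8$ and $n=W$. The two sides of (4) together force $J\ge(C_\varepsilon/c_\varepsilon)\lambda$. With (10), both hypotheses of Lemma 3 hold for large $C_\varepsilon$.

Set $Q_l=G_l/((1+\eta)\sqrt W)$. For small $c_\varepsilon$, (F3) shows that every $Q_l$ is a contraction, except with probability $2Ne^{-c\eta^2W}$. This is below $0.01$ for large $C_\varepsilon$, because $W\ge N\ge J$.

Thus, with probability at least $0.98$, the architecture is passive and
$$g\ge\frac{(1-\eta)^2(1-2\eta)^2}{(1+\eta)^2}\cdot\frac{bJ}{NW}\ge(1-\varepsilon)\frac{JT}{N^2W}.\qquad∎$$

### B. Proof of part (b)

By (F3) and (F4), there is a $(256S,\frac12)$-isometry $\Phi\in\mathbb R^{n\times W}$ with
$$S\le n\le CS\log(eW/S),\qquad\|\Phi\|\le C\sqrt{W/n}.$$
We use a Gaussian matrix, or the identity if the required number of rows is at least $W$.

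Since $b\le n$ and $N\le2n$, (F3) gives $\|G_l\|\le C\sqrt n$ for all $l$ with probability at least $0.99$. The samplers $Q_l=\rho\,G_l\Phi$ are then contractions for $\rho=c/\sqrt W$.

Let $\mathcal K$ be the set of unit-norm $M\times n$ matrices with nuclear norm at most $2\sqrt{2R}$. Then $w(\mathcal K)\le2\sqrt{2R}(\sqrt M+\sqrt n)$. The assumptions of part (b) imply those of Lemma 3 with $\eta=\frac14$. Hence we can fix a passive architecture for which
$$\|\mathcal G(Z)\|\ge\tfrac38\sqrt{bJ/N}\qquad\text{for all }Z\in\mathcal K .$$

*First program.* The matrix $L=H\Phi^\top$ has rank at most $R$ and is feasible in (2). Put $Z=\hat L-L$. As in [18], split $Z=Z_1+Z_2$, where $Z_2$ is obtained by projecting $Z$ off the column and row spaces of $L$. Then
$$\operatorname{rank}Z_1\le2R,\qquad\|Z_1\|_F\le\|Z\|_F,\qquad\|L+Z_2\|_*=\|L\|_*+\|Z_2\|_* .$$
Minimality of $\hat L$ gives $\|Z_2\|_*\le\|Z_1\|_*$, so $\|Z\|_*\le2\sqrt{2R}\,\|Z\|_F$. Thus $Z$ is a multiple of an element of $\mathcal K$. Since $\rho\|\mathcal G(Z)\|\le2\delta$,
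$$\|\hat L-L\|_F\le\delta':=\frac{16\,\delta}{3\rho}\sqrt{\frac N{bJ}}=C\delta N\sqrt{\frac W{JT}} .$$

*Second program.* With this tolerance, $H$ is feasible in (3). Put $V=\hat H-H$. Minimality implies that the $\ell_{1,2}$ norm of $V$ off the support of $H$ is at most its $\ell_{1,2}$ norm on that support. Hence $\|V\|_{1,2}\le2\sqrt S\,\|V\|_F$. Lemma 2, applied to $V^\top$, gives
$$2\delta'\ge\|V\Phi^\top\|_F\ge\tfrac12\|V\|_F-\frac{4\sqrt S}{\sqrt{256S}}\|V\|_F=\tfrac14\|V\|_F .$$
Therefore $\|\hat H-H\|_F\le8\delta'$. ∎

## References

[1] A. Ahmed, F. Shamshad, and H. Hameed, "Sub-Nyquist sampling of sparse and correlated signals in array processing," arXiv:1910.08792.

[2] S. Bahmani and J. Romberg, "Near-optimal estimation of simultaneously sparse and low-rank matrices from nested linear measurements," arXiv:1506.08159.

[3] J. A. Tropp, J. N. Laska, M. F. Duarte, J. K. Romberg, and R. G. Baraniuk, "Beyond Nyquist: Efficient sampling of sparse bandlimited signals," *IEEE Trans. Inf. Theory*, 2010.

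[4] A. Ahmed and J. Romberg, "Compressive sampling of ensembles of correlated signals," arXiv:1501.06654.

[5] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar, and B. Hassibi, "Simultaneously structured models with application to sparse and low-rank matrices," *IEEE Trans. Inf. Theory*, 2015.

[6] R. S. Srinivasa, K. Lee, M. Junge, and J. Romberg, "Decentralized sketching of low rank matrices," *NeurIPS*, 2019.

[7] I. Y. Chun and B. Adcock, "Uniform recovery from subgaussian multi-sensor measurements," arXiv:1610.05758.

[8] R. Balan, P. Casazza, and D. Edidin, "On signal reconstruction without phase," *Appl. Comput. Harmon. Anal.*, 2006.

[9] Y. C. Eldar, D. Needell, and Y. Plan, "Uniqueness conditions for low-rank matrix recovery," *Appl. Comput. Harmon. Anal.*, 2012.

[10] P. G. Casazza and J. Kovačević, "Equal-norm tight frames with erasures," *Adv. Comput. Math.*, 2003.

[11] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Math. USSR Izv.*, 1977.

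[12] A. Y. Garnaev and E. D. Gluskin, "On widths of the Euclidean ball," *Sov. Math. Dokl.*, 1984.

[13] A. Cohen, W. Dahmen, and R. DeVore, "Compressed sensing and best $k$-term approximation," *J. Amer. Math. Soc.*, 2009.

[14] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[15] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets," in *Geometric Aspects of Functional Analysis*, Springer, 2017.

[16] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*, Cambridge Univ. Press, 2012.

[17] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, 2008.

[18] B. Recht, M. Fazel, and P. A. Parrilo, "Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization," *SIAM Rev.*, 2010.
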